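\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tB}{\widetilde{\mathcal{B}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\hFDR}{\widehat{\mathrm{FDR}}}
\newcommand{\pei}{$\mathrm{I}^3$\xspace}
\newcommand{\salt}{Salted-$\mathrm{I}^3$\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf Identifying individuals with positive treatment effect\\
from almost unmasked data:\\ oracle power at every sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

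\begin{document}
\maketitle

\begin{abstract}
When we try to name the participants of a randomized experiment who benefited from treatment, what do we lose by insisting on false discovery rate (FDR) control that assumes nothing beyond randomization? Interactive procedures obtain such control by hiding treatment assignments from the analyst. We study the opposite extreme, in which she sees the whole dataset except that a few assignments have been secretly reversed. The FDR is controlled in finite samples, for all potential outcomes and all analysts. For power we allow any model, with arbitrary dependence between subjects, in which treatment moves at most $K$ of the $n$ subjects across a known outcome threshold and leaves the others unaffected. We prove three results. (a)~As soon as $K\to\infty$, the procedure matches the power of every rule whose false discovery proportion and power are guaranteed with probability tending to one under the model. The bound does not involve $n$. (b)~If $K\gg\sqrt n$, it attains the expected power of the Bayes oracle in every model. If $K\ll\sqrt n$ and the level is below $1/9$, no assumption-free procedure does. (c)~For (a) it suffices to reverse $\lambda n/K$ assignments with $\lambda\to\infty$ arbitrarily slowly, and no scheme that reverses $O(n/K)$ assignments suffices.
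\end{abstract}

\section{Introduction}

Only one potential outcome of each subject is ever observed, so claims about individual treatment effects seem to call for a model. Duan, Wasserman and Ramdas~\cite{dwr} showed that randomization alone supports such claims with finite-sample control of the false discovery rate (FDR). Their algorithm, \pei, hides the treatment assignments and lets an analyst narrow down a candidate set using any working model. A wrong model costs power but not validity.

Two basic questions remain. Suppose that the working model is right. Could an analyst who trusted it, and who saw all the data, identify more subjects than any assumption-free procedure? And how much of the data has to be hidden? The power analysis in~\cite{dwr} covers independent Gaussian outcomes with either no covariate or a perfect one. We address both questions for models with arbitrary covariates, dependence and sparsity.

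\subsection{An illustrative example}

A trial with a binary outcome enrolls $10^5$ families of ten. In $1\%$ of the families every member recovers if and only if treated. In the others the treatment does nothing. Call a subject \emph{concordant} if she was treated and recovered, or was untreated and did not recover. An unaffected subject is concordant with probability $1/2$. An analyst who trusts the model selects the families whose ten members are all concordant. She finds everyone who benefits, with a false discovery proportion near $0.09$.

Under \pei, an assignment can be seen only by giving up that subject. The natural strategy unmasks part of each family and drops the family when a discordant member appears. With eight members out of ten given up, its FDR estimate is still about $0.16$.

Suppose instead that a computer secretly reverses the assignment of each discordant subject with probability $0.01$, and shows the analyst everything. About $0.5\%$ of the records are now false. The same selection rule returns about $1000$ responsive families and $107$ others, which contain about $11$ false records. Each false record stands for a hundred unaffected subjects who were concordant by luck. So the computer estimates the FDR as roughly $100\,(1+11)/11057\approx0.11$, without knowing anything about families.

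Here the false records do little damage. In general there can be far more of them than there are subjects who benefit, and they can ruin an analysis that works on the real data. Our main theorem says that a suitable analysis always survives them.

\subsection{Problem setup}\label{sec:setup}

Subject $i\in[n]$ has covariates $X_i$ and potential outcomes $Y_i^T,Y_i^C$. We call $(X_i,Y_i^T,Y_i^C)_{i\in[n]}$ the \emph{table}. It may be fixed, or random with any joint law on a standard Borel space. The assignments $A_1,\dots,A_n$ are independent fair coins, independent of the table. The observed outcome $Y_i$ is $Y_i^T$ if $A_i=1$ and $Y_i^C$ otherwise. Let
\[
\cS:=\{i:Y_i^T\neq Y_i^C\}\qquad\text{and}\qquad \FDP(\cR):=\frac{|\cR\setminus\cS|}{\max\{|\cR|,1\}} .
\]
The members of $\cS$ are \emph{responders} and the other subjects are \emph{nulls}. A procedure with output $\cR\subseteq[n]$ is \emph{valid} at level $\alpha\in(0,1)$ if $\E[\FDP(\cR)]\le\alpha$ for every fixed table. Its \emph{power} is $\E[|\cR\cap\cS|/\max\{|\cS|,1\}]$. Remark~\ref{rmk:nonpos} treats the null hypothesis of a nonpositive effect.

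As in \pei, the analyst first uses $(X,Y)$ to form a guess $G_i\in\{0,1\}$ of each assignment, typically $G_i=\one\{Y_i>m(X_i)\}$ for a given or fitted function $m$. The set of concordant subjects is
\[
\cB:=\{i:A_i=G_i\}.
\]
Error control needs no further assumption. For power, we call a law of the table, together with a rule for $G$, a \emph{$K$-responder model} if
\begin{equation}\label{eq:model}
\cS\subseteq\cB\quad\text{and}\quad|\cS|\le K\qquad\text{almost surely.}
\end{equation}
The first condition holds if, for a known $m$, every responder has $Y_i^C\le m(X_i)<Y_i^T$. Then $\cS$ is the set of subjects with a positive effect. There are two main examples.
\begin{enumerate}
\item[(i)] The outcome is binary, the treatment harms nobody, and $G=Y$.
\item[(ii)] Given the covariates and an arbitrary latent variable, the subjects are independent with outcome densities $f_i^T,f_i^C$, where $f_i^T\ge f_i^C$ above a known point $m(X_i)$ and $f_i^T\le f_i^C$ elsewhere. We couple $Y_i^T$ and $Y_i^C$ so that they are equal as often as possible. The data cannot distinguish this coupling from any other, so every valid procedure must allow for it. The Gaussian models of~\cite[Section~4]{dwr} are of this kind.
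\end{enumerate}
The joint law of $\cS$ and the covariates is unrestricted. It may describe clusters, a spatial field, or a prior over a high-dimensional class of subgroups.

\subsection{Related problem: optimal power under a trusted model}

A \emph{rule} is any set $\cC\subseteq[n]$ computed from the real data $(X,Y,A)$ and independent randomness. A rule need not be valid. The classical benchmark is the \emph{Bayes oracle} $\cC^*$. It sorts the subjects by posterior probability of being null, and selects the longest initial segment over which these probabilities average at most $\alpha$~\cite{muller,suncai}. Its guarantee holds only if the model is right. (A rule constrained only in its unconditional FDR can gain further by randomizing its level~\cite{niewu}. We do not use that benchmark.)

Finite-sample validity has been combined with near-optimal power in particular models. Examples are novelty detection with independent observations~\cite{adadetect}, and Bayesian linear models with independent coefficients~\cite{ahn}. Spector and Fithian~\cite{spector} find the asymptotically best statistic for a given prior within the class of knockoff methods. Chakraborty, Lee and Katsevich~\cite{clk} show, in a two-groups normal means model, that a vanishing fraction of synthetic nulls can approach the power of an unmasked analysis. We know of no earlier result that holds uniformly over dependent models at every sparsity, or that locates where matching the oracle becomes impossible.

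\subsection{An overview of our results}

The procedure, \salt, reverses the assignment of each discordant subject with probability $\epsilon$ and releases the result. The choice $\epsilon=1$ gives \pei. We take $\epsilon\to0$ and prove the following.
\begin{enumerate}
\item \textbf{High-probability guarantees can be matched at every sparsity.} Suppose that under some model a rule has $\FDP\le\alpha$ and finds $N$ responders, with probability tending to one. Then \salt finds $N-o(K)$ responders and is valid at the same level. This requires only $K\to\infty$, however large $n$ is (Theorem~\ref{thm:main}).
\item \textbf{For expected power the threshold is $\sqrt n$.} Above it, any rule can be used as a black box and the Bayes oracle is matched in every model (Theorem~\ref{thm:above}). Below it, at conventional levels, there are models in which no valid procedure matches the oracle (Theorem~\ref{thm:below}).
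\item \textbf{The amount of masking is as small as possible.} The first result reverses at most $\lambda n/K$ assignments on average, with $\lambda\to\infty$ arbitrarily slowly. With bounded $\lambda$, every scheme for reversing assignments loses power (Theorem~\ref{thm:budget}).
\end{enumerate}

\subsubsection{Related work in testing}

Estimating false discoveries by counting negative signs is due to Barber and Cand\`es~\cite{bc}, and interactive unmasking to Lei and Fithian~\cite{adapt}. Conformal methods give another route to individual effects~\cite{jincandes} and also have an interactive version~\cite{acs}.

The mechanism we use is not new. RESET, by Freestone, Noble and Keich~\cite{reset}, disguises a random fraction of the negative signs as positive, by default one half, and proves FDR control for any learner. Asymmetric masking~\cite{chao} and synthetic nulls~\cite{bonus} are related, and the word ``salting'' comes from blind analysis in physics. Theorem~\ref{thm:valid} only combines RESET with~\cite{dwr}. Our contribution is Theorems~\ref{thm:main}--\ref{thm:budget}.

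The proofs borrow from the study of planted structures. Given the table, $\cB$ is the union of $\cS$ and a random set, which is the Bernoulli inference model of Mossel et al.~\cite{mossel}. Comparing the truth with posterior draws, and comparing two nearby noise levels, are standard devices in that area. Lemma~\ref{lm:cov} is a relative of Montanari's pinning lemma~\cite{montanari}, but needs no perturbation of the model. The example behind Theorem~\ref{thm:below} is a planted form of a random monotone function of Talagrand~\cite{talagrand}.

\subsubsection{Paper outline}

Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:power} analyzes its power. Section~\ref{sec:budget} bounds the amount of masking from below. Section~\ref{sec:summary} lists what remains open. All proofs are in the appendix.

\section{An interactive algorithm with almost no masking}\label{sec:alg}

Algorithm~\ref{alg:salt} is an exchange between the analyst and a computer that holds the assignments. A subject whose assignment has been reversed is called a \emph{decoy}. For a null that appears concordant, the odds of being a decoy are $\epsilon$ to one, whatever the analyst knows about the table. The number of decoys in a candidate set, divided by $\epsilon$, therefore estimates its number of false discoveries.

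\begin{algorithm}[h]
\caption{\salt at level $\alpha$, with parameter $\epsilon\in(0,1]$.}\label{alg:salt}
\begin{algorithmic}
\STATE {\bfseries Initial exchange:}
\STATE 1. The analyst sees $(X,Y)$ and announces the guesses $G$.
\STATE 2. The computer puts each $i\notin\cB$ into a secret set $\cD$, independently with probability $\epsilon$.
\STATE 3. It releases $\widetilde A$, which equals $1-A_i$ on $\cD$ and $A_i$ elsewhere. The subjects in $\tB:=\cB\cup\cD$ now appear concordant.
\STATE 4. The analyst chooses any $\cR_0\subseteq\tB$, using $(X,Y,\widetilde A)$ and her own knowledge.
\STATE {\bfseries Repeated interaction,} for $t=0,1,\dots$:
\STATE 5. Let $\cR_t^-:=\cR_t\cap\cD$ and $\cR_t^+:=\cR_t\setminus\cD$. The computer reveals $\cD\setminus\cR_t$ and $|\cR_t^-|$, and hence
\[
\hFDR_t:=\frac{1+|\cR_t^-|}{\epsilon\,\max\{|\cR_t^+|,1\}} .
\]
\STATE 6. The analyst either stops, setting $\tau=t$, or chooses $\cR_{t+1}\subsetneq\cR_t$.
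\STATE {\bfseries Output:} $\cR=\cR_\tau^+$ with probability $\min\{1,\alpha/\hFDR_\tau\}$, and $\cR=\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

The last step involves no randomness if the analyst waits until $\hFDR_t\le\alpha$. The coin lets her stop just above the level at a proportionally small cost. When $\epsilon=1$ we have $\widetilde A=G$, so the release is uninformative and the algorithm reduces to \pei.

\begin{theorem}\label{thm:valid}
For every table, every $\epsilon\in(0,1]$ and every strategy of the analyst, \salt satisfies $\E[\FDP(\cR)]\le\alpha$.
\end{theorem}

\begin{remark}\label{rmk:nonpos}
Suppose $m$ is fixed in advance and the analyst sees only $Z_i=\one\{Y_i>m(X_i)\}$ in place of $Y_i$, with $G=Z$. Then the FDR is also controlled for the null $Y_i^T\le Y_i^C$. Indeed, a reported subject has $A_i=Z_i$, so $Z_i^T\ne Z_i^C$ forces $Y_i^T>Y_i^C$, and Theorem~\ref{thm:valid} applies to the table of $Z$. For a binary outcome this hides nothing further.
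\end{remark}

The strategies we construct all stop at $\tau=0$. They need one analyst and one round, whereas Crossfit-\pei of~\cite{dwr} needs two runs that are kept apart, each at level $\alpha/2$. The computer never uses the covariates, so $X$ may include private knowledge of the analyst.

\section{Power analysis in arbitrary models}\label{sec:power}

\subsection{Matching any high-probability guarantee}

Let $N\in[0,K]$ be a target number of true discoveries. It may be any function of the table and the observed outcomes, such as $N=\beta|\cS|$.

\begin{theorem}\label{thm:main}
Consider any $K$-responder model in which some rule $\cC$ satisfies
\begin{equation}\label{eq:whp}
\PP\big(\FDP(\cC)\le\alpha\ \text{ and }\ |\cC\cap\cS|\ge N\big)\ge1-\delta .
\end{equation}
Let $1\le\lambda\le K$ and $\epsilon=\lambda/K$. There is a strategy for \salt at level $\alpha$ such that, for every integer $r\ge1$,
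\begin{equation}\label{eq:main}
\E\big(N-|\cR\cap\cS|\big)_+\le\frac{K}{1-\alpha}\left\{r\delta e^{r\lambda}+\frac{6}{\alpha\sqrt r}+\frac{3}{2\alpha\sqrt\lambda}+\frac{2\lambda}{K}\right\}.
\end{equation}
\end{theorem}

The right side does not depend on $n$, on the covariates, or on the complexity of the model. It is $o(K)$ whenever $\lambda\to\infty$ with $\lambda=o(K)$ and $\lambda=o(\log(1/\delta))$, as one sees by taking $r=\lfloor\{\log(1/\delta)/\lambda\}^{1/2}\rfloor$.

\begin{corollary}\label{cor:limit}
Consider any sequence of $K$-responder models with $K\to\infty$ and $\PP(|\cS|\ge aK)\to1$ for some $a>0$. Suppose some sequence of rules has
\[
\FDP(\cC)\le\alpha+o_{\PP}(1)\qquad\text{and}\qquad|\cC\cap\cS|\ge\{\beta-o_{\PP}(1)\}\,|\cS| .
\]
Then for every $\lambda\to\infty$ that grows slowly enough, \salt at level $\alpha$ with $\epsilon=\lambda/K$ has a strategy with power at least $\beta-o(1)$.
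\end{corollary}

So any limiting trade-off between FDP and power that can be proved under such a model is also achieved by a procedure that stays valid when the model is wrong. The result does not rest on having a prior.

\begin{corollary}\label{cor:minimax}
Fix a rule for $G$, a target $N$ and a finite class of tables. If \eqref{eq:model} holds for each table, and one rule satisfies \eqref{eq:whp} for each table, then one randomized strategy satisfies \eqref{eq:main} for each table.
\end{corollary}

Here is the idea of the proof, which is in Appendix~\ref{apd:main}. We cannot simply run $\cC$ on the released data, because for small $K$ the released and real data can have nearly singular laws. Instead, draw $r$ possible responder sets from the posterior given the released data. They involve at most $rK$ subjects, so with probability at least $e^{-r\lambda}$ they contain no decoy. In that case they are, up to a bounded weight, posterior draws given the \emph{real} data. By \eqref{eq:whp}, a single selection is good for $r$ such draws, except with probability $r\delta$. Hence a single selection is good for our $r$ draws, except with probability $r\delta e^{r\lambda}$. Finally, the quality of a selection $C$ depends on the responders through the inner product $\langle\one_C,\one_\cS\rangle$, and such functions can be learned from a number of examples that does not depend on the dimension. A selection that is good for $r$ draws is therefore nearly good for the true responders.

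\subsection{Expected power and the threshold $\sqrt n$}

Theorem~\ref{thm:main} does not cover a rule that succeeds only with, say, probability one half. Whether such rules can be matched depends on the number of responders. When $K\gg\sqrt n$ we can choose $1/K\ll\epsilon\ll1/\sqrt n$. There are then enough decoys to estimate the FDP. There are also too few for any test to tell the released data from real data, even a test that knows the table.

\begin{theorem}\label{thm:above}
Consider any $K$-responder model, and any rule $\cC$ that selects at most $k$ subjects, where $k\ge\sqrt n$. Let $\epsilon=(nk)^{-1/3}$. The analyst applies the rule to the released data as if they were real, intersects the result with $\tB$, and stops.
\begin{enumerate}
\item[(a)] With $\cC$ denoting the selection on the real data,
\[
\E|\cR\cap\cS|\ \ge\ \E\big[|\cC\cap\cS|\,\one\{\FDP(\cC)\le\alpha\}\big]-\frac{5k}{\alpha}\Big(\frac{\sqrt n}{k}\Big)^{1/3}.
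\]
\item[(b)] If $K\ge\sqrt n$, the Bayes oracle $\cC^*$ qualifies with $k=K/(1-\alpha)$, and using it gives
\[
\E|\cR\cap\cS|\ \ge\ \E|\cC^*\cap\cS|-\frac{6K}{\alpha(1-\alpha)}\Big(\frac{\sqrt n}{K}\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

The oracle controls only the posterior mean of its FDP, so (b) needs an extra step. Lemma~\ref{lm:cov} shows that above the threshold the number of false discoveries concentrates around its posterior mean, however strong the dependence in the model. Below the threshold, both parts fail for every valid procedure, interactive or not.

\begin{theorem}\label{thm:below}
Let $1\le K\le n$ and $\kappa=e^{K^2/n}$. There is a $K$-responder model, with binary outcomes and $|\cS|=K$, in which a rule that never makes a false discovery has power at least $1-\sqrt{\alpha\kappa}$, while every procedure valid at level $\alpha$ has power at most $2\sqrt{\alpha\kappa}$.
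\end{theorem}

If $K=o(\sqrt n)$, the gap is bounded away from zero for every $\alpha<1/9$. If $K=O(\sqrt n)$, this holds for all small enough $\alpha$. In the model, one of many binary covariates is exactly the indicator of response, but the analyst does not know which one.

\subsection{Comparison with a fixed amount of masking}

The same family of models shows that earlier procedures do not have the property in Corollary~\ref{cor:limit}, at any sublinear sparsity.

\begin{theorem}\label{thm:fixed}
Fix $\alpha$, and let $K\to\infty$ with $K/n\to0$. There are $K$-responder models in which \salt has power tending to one, while the following procedures have power $O(K/n+(\log K)/K)$ for every strategy: \pei, Crossfit-\pei and MaY-\pei of~\cite{dwr}, and Algorithm~\ref{alg:salt} with fixed $\epsilon$ when it reports only if $\hFDR_\tau\le\alpha$.
\end{theorem}

The last class includes the FDR version of RESET with a fixed training fraction, applied to the concordance signs.

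\section{How many assignments must be reversed?}\label{sec:budget}

Theorem~\ref{thm:main} reverses at most $\lambda n/K$ assignments on average. If a constant fraction of the subjects respond, this number can grow arbitrarily slowly with $n$. We now show that no other way of choosing which assignments to reverse is more economical.

In a \emph{scheme with budget $M$}, the computer uses the data and private randomness to reverse some assignments, and releases $(X,Y,\widetilde A)$. For every table, the number $F$ of reversals must satisfy
\begin{equation}\label{eq:budget}
\E[z^F]\le e^{M(z-1)}\qquad\text{for all }z\ge1 .
\end{equation}
The analyst and the computer then exchange any messages, and the computer outputs a set $\cR$. The scheme is valid if its FDR is at most $\alpha$ for every table and every analyst. Condition~\eqref{eq:budget} holds if $F\le M$ always, and it holds for \salt with $\epsilon=M/n$.

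Consider the following model, which has no covariates. Each subject is independently a responder, with $(Y_i^T,Y_i^C)=(1,0)$, with probability $\pi=K/n$. Otherwise $Y_i^T=Y_i^C$ is a fair coin. The analyst privately holds a list $\cL$. It contains every responder, and each null independently with probability
\[
b=\frac{2\alpha\pi}{(1-\alpha)(1-\pi)} .
\]
With $G=Y$, the set $\cL\cap\cB$ contains all responders, and its FDP tends to $\alpha$ in probability as $K\to\infty$.

\begin{theorem}\label{thm:budget}
In this model, let $K\to\infty$, $K/n\to0$ and $MK/n\to\lambda\in[0,\infty)$. Put $\xi=2\alpha\lambda/(1-\alpha)$. For all valid schemes with budget $M$ and all strategies of the analyst,
\[
\liminf\frac{\E|\cS\setminus\cR|}{K}\ \ge\ \frac{(1-\alpha)^2}{4e^3\sqrt{(2+\xi)\{2+\log(1+\xi)\}}} .
\]
If $\lambda=0$, the left side is at least $1-\alpha$. Conversely, for $\lambda\ge1$, \salt achieves $\limsup\E|\cS\setminus\cR|/K\le C_\alpha/\sqrt\lambda$, where $C_\alpha$ depends only on $\alpha$.
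\end{theorem}

With $M\ll n/K$, no scheme beats reporting everyone with probability $\alpha$. Vanishing loss requires $M\gg n/K$, and the term $\lambda^{-1/2}$ in \eqref{eq:main} is the best possible up to a factor $\sqrt{\log\lambda}$. The proof constructs a dishonest analyst whom the computer can tell from the honest one only by counting decoys on her list.

\section{Summary}\label{sec:summary}

For identifying responders, a correct model need not be trusted in order to be fully used. Whatever it guarantees with high probability can be obtained with FDR control from randomization alone, at every sparsity. The same holds for the expected power of the Bayes oracle when $K\gg\sqrt n$, and fails at conventional levels when $K\ll\sqrt n$. The analyst may see the whole dataset with only slightly more than $n/K$ assignments reversed, and fewer do not suffice.

Several questions remain open.
\begin{itemize}
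\item Validity holds for all tables, but the power results assume \eqref{eq:model}. They do not cover harmed subjects or an unknown crossing point $m$.
\item The bounds hold for the worst model and converge slowly. We do not know the best dependence on $\delta$ in Theorem~\ref{thm:main}, or the best exponents in Theorem~\ref{thm:above}. We have not studied the choice of $\epsilon$ at moderate sample sizes.
\item Theorem~\ref{thm:above} costs one run of the given rule. Theorem~\ref{thm:main} optimizes a posterior risk, which may be computationally hard.
\end{itemize}

\appendix

\section{Proof of error control}

Throughout the appendix, $W$ denotes the table together with $Y$. It determines $\cS$, $G$ and the assignments of the responders. The outcomes do not depend on the assignments of the nulls. Given $W$, each null therefore belongs to $\cB$ with probability $1/2$ and to $\cD$ with probability $\epsilon/2$, independently of the others. Consequently,
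\begin{equation}\label{eq:odds}
\text{given $(W,\tB)$, the nulls in $\tB$ are decoys independently with probability $\epsilon/(1+\epsilon)$.}
\end{equation}

\begin{lemma}[Lemma~2 of Lei and Fithian~\cite{adapt}]\label{lm:adapt}
Given a $\sigma$-field $\mathcal G_{-1}$, let $(b_i)_{i\in I}$ be finitely many independent Bernoulli variables with success probabilities at least $\rho>0$. Let $I\supseteq I_0\supseteq I_1\supseteq\cdots$, and suppose that $\mathcal G_t=\sigma(\mathcal G_{-1},I_t,(b_i)_{i\notin I_t},\sum_{i\in I_t}b_i)$ is a filtration with each $I_t$ measurable with respect to $\mathcal G_{t-1}$. Then every finite stopping time $\tau$ satisfies
\[
\E\left[\frac{1+|I_\tau|}{1+\sum_{i\in I_\tau}b_i}\ \Big|\ \mathcal G_{-1}\right]\le\frac1\rho .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $\mathcal G_{-1}$ be generated by $W$, $\tB$ and the analyst's randomness. It determines $\cD\cap\cS$. Take $I=\tB\setminus\cS$, $I_t=\cR_t\setminus\cS$ and $b_i=\one\{i\in\cD\}$. By induction on the steps, $\mathcal G_t$ determines everything the analyst has seen up to step $t$. By \eqref{eq:odds}, Lemma~\ref{lm:adapt} applies with $1/\rho=1+1/\epsilon$. Subtracting one from both sides gives
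\[
\E\left[\frac{|\cR_\tau^+\setminus\cS|}{1+|\cR_\tau^-\setminus\cS|}\right]\le\frac1\epsilon .
\]
Therefore
\[
\E[\FDP(\cR)]\le\E\left[\FDP(\cR_\tau^+)\,\frac{\alpha}{\hFDR_\tau}\right]=\alpha\epsilon\,\E\left[\frac{|\cR_\tau^+\setminus\cS|}{1+|\cR_\tau^-|}\right]\le\alpha .\qedhere
\]
\end{proof}

\section{Proof of power analysis}

\subsection{Preliminaries}

For a set $C$, its number of false discoveries in excess of the allowance is
\[
x(C,\cS):=\big(|C\setminus\cS|-\alpha|C|\big)_+=\big((1-\alpha)|C|-|C\cap\cS|\big)_+ .
\]
It vanishes exactly when $\FDP(C)\le\alpha$. Removing nulls from $C$ does not increase it.

\begin{lemma}\label{lm:cost}
Suppose $\cS\subseteq\cB$ almost surely, and the analyst chooses $\cR_0=C$ and stops. Then
\begin{equation}\label{eq:cost}
\E\big[|C\setminus\cR|\ \big|\ W,\tB,C\big]\le\frac{x(C,\cS)}{\alpha}+2\epsilon|C|+\frac{1+\frac12\sqrt{\epsilon|C|}}{\alpha\epsilon}.
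\end{equation}
If $|C|\le k$ and $\epsilon k\ge1$, the last two terms sum to at most $k\eta$, where $\eta:=2\epsilon+3/(2\alpha\sqrt{\epsilon k})$.
\end{lemma}

\begin{proof}
Condition on $(W,\tB,C)$. Write $c=|C|$, $v=|C\setminus\cS|$, $D=|C\cap\cD|$ and $a=\alpha\epsilon(c-D)$. No responder is a decoy, so by \eqref{eq:odds} $D$ is binomial, with mean and variance at most $\epsilon v\le\epsilon c$. Averaged over the final coin, $|C\setminus\cR|$ equals
\[
D+(c-D)\Big(1-\frac{a}{1+D}\Big)_+=D+\frac{a}{1+D}\cdot\frac{(1+D-a)_+}{\alpha\epsilon}\le D+\frac{(1+D-a)_+}{\alpha\epsilon}.
\]
Since $1+D-a=1+(D-\E D)+(\E D-\alpha\epsilon c)+\alpha\epsilon D$, we have
\[
(1+D-a)_+\le1+(D-\E D)_++\epsilon\,x(C,\cS)+\alpha\epsilon D .
\]
Now $\E(D-\E D)_+=\frac12\E|D-\E D|\le\frac12\sqrt{\epsilon c}$, which gives \eqref{eq:cost}. For the last claim, use $1\le\sqrt{\epsilon k}$.
\end{proof}

We next record the posteriors. Let $\Pi$ be the conditional law of $W$ given $(X,Y)$, let $\cS_w$ be the responder set when $W=w$, and let $p=(1+\epsilon)/2$. Under \eqref{eq:model},
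\[
\PP(\cB=B\mid W)=2^{|\cS|-n}\one\{\cS\subseteq B\},\qquad
\PP(\tB=B\mid W)=p^{|B|-|\cS|}(1-p)^{n-|B|}\one\{\cS\subseteq B\}.
\]
The real data are equivalent to $(X,Y,\cB)$, and the released data to $(X,Y,\tB)$. The posteriors of $W$ given these two datasets are therefore
\begin{equation}\label{eq:post}
\nu(dw)=\frac{2^{|\cS_w|}\one\{\cS_w\subseteq\cB\}}{q}\,\Pi(dw),\qquad
\widetilde\nu(dw)=\frac{p^{-|\cS_w|}\one\{\cS_w\subseteq\tB\}}{\widetilde q}\,\Pi(dw),
\end{equation}
where the normalizing constants $q,\widetilde q$ are almost surely positive.

\subsection{Proof of Theorem~\ref{thm:main} and its corollaries}\label{apd:main}

The key step compares the joint laws of posterior draws under the two datasets.

\begin{lemma}\label{lm:draws}
In a $K$-responder model, every measurable set $\mathcal E$ of $r$-tuples $(w_1,\dots,w_r)$ satisfies
\[
\E\big[\widetilde\nu^{\otimes r}(\mathcal E)\big]\le(1+\epsilon)^{rK}\,\E\big[\nu^{\otimes r}(\mathcal E)\big].
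\]
\end{lemma}

\begin{proof}
Since $\cB\subseteq\tB$ and $|\cS_w|\le K$, we have $\widetilde q\ge(1+\epsilon)^{-K}q$. By \eqref{eq:post},
\begin{equation}\label{eq:dom}
(1+\epsilon)^{|\cS_w|}\one\{\cS_w\subseteq\cB\}\,\widetilde\nu(dw)=\frac{q}{\widetilde q}\,\nu(dw)\le(1+\epsilon)^K\nu(dw).
\end{equation}
Given $(W,\cB,\tB)$, draw $W_1,\dots,W_r$ independently from $\widetilde\nu$. Call their responder sets $\cS_1,\dots,\cS_r\subseteq\tB$, and put
\[
H:=\prod_{j=1}^r(1+\epsilon)^{|\cS_j|}\one\{\cS_j\subseteq\cB\}.
\]
The measure $\widetilde\nu$ is a function of $(X,Y,\tB)$, so the draws are independent of $\cB$ given $(W,\tB)$. By \eqref{eq:odds}, given $(W,\tB,W_1,\dots,W_r)$, the members of $\tB$ lie in $\cB$ independently, each with probability at least $1/(1+\epsilon)$. The conditional mean of $H$ is thus at least one, and
\[
\E\big[\widetilde\nu^{\otimes r}(\mathcal E)\big]=\PP\{(W_1,\dots,W_r)\in\mathcal E\}\le\E\big[H\,\one\{(W_1,\dots,W_r)\in\mathcal E\}\big].
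\]
On the right, condition on $(W,\cB,\tB)$ and apply \eqref{eq:dom} to each draw.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=K/(1-\alpha)$, and define the loss
\[
h(C,w):=\big(N(w)-|C\cap\cS_w|\big)_++x(C,\cS_w)/\alpha .
\]
Assumption \eqref{eq:whp} says that $\PP\{h(\cC,W)>0\}\le\delta$. Note that $h(C,w)=0$ implies $|C|\le k$. Let $\mathfrak C$ be the family of subsets of $\tB$ of size at most $k$. The analyst chooses a set $\widehat C\in\mathfrak C$ that minimizes $\int h(C,w)\,\widetilde\nu(dw)$, and stops. With $W_1,\dots,W_r$ drawn from $\widetilde\nu$ as above,
\begin{equation}\label{eq:split}
\E\,h(\widehat C,W)\le\E\min_{C\in\mathfrak C}\frac1r\sum_{j=1}^rh(C,W_j)+\E\max_{C\in\mathfrak C}\Big\{\int h(C,w)\,\widetilde\nu(dw)-\frac1r\sum_{j=1}^rh(C,W_j)\Big\}.
\end{equation}

\noindent\textbf{The first term.} Let $\mathcal E$ be the set of tuples for which no $C\subseteq[n]$ has $h(C,w_j)=0$ for all $j$. If $W'$ is drawn from the real-data posterior $\nu$, then $(\cC,W')$ has the same law as $(\cC,W)$. A union bound gives $\E[\nu^{\otimes r}(\mathcal E)]\le r\delta$. By Lemma~\ref{lm:draws}, our draws fall in $\mathcal E$ with probability at most $r\delta e^{r\lambda}$.

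Outside $\mathcal E$, some set has zero loss for every draw. Intersecting it with $\tB$ keeps these losses zero, because each $\cS_j\subseteq\tB$, and gives a member of $\mathfrak C$. On $\mathcal E$, the empty set has loss at most $K$. The first term of \eqref{eq:split} is therefore at most $Kr\delta e^{r\lambda}$.

\medskip
\noindent\textbf{The second term.} Condition on the released data, and let $\sigma_1,\dots,\sigma_r$ be independent random signs. We use two standard facts~\cite[Lemmas~26.2 and~26.9]{ssbd}. By symmetrization, the term is at most $\frac2r\,\E\max_C\sum_j\sigma_jh(C,W_j)$. By contraction, $\E\max_a\sum_j\sigma_j\varphi_j(a_j)\le\E\max_a\sum_j\sigma_ja_j$ for $1$-Lipschitz functions $\varphi_j$ and any finite set of vectors $a$.

By Cauchy--Schwarz,
\[
\E\max_{C\in\mathfrak C}\Big|\sum_j\sigma_j|C\cap\cS_j|\Big|\le\sqrt k\ \E\Big\|\sum_j\sigma_j\one_{\cS_j}\Big\|_2\le\sqrt{krK}\le k\sqrt r .
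\]
Also $\E\max_C|\sum_j\sigma_j(1-\alpha)|C||\le k\sqrt r$. Applying contraction to the two parts of $h$ separately, the second term is at most
\[
\frac2r\Big(k\sqrt r+\frac{2k\sqrt r}{\alpha}\Big)\le\frac{6k}{\alpha\sqrt r}.
\]

\noindent\textbf{Conclusion.} We have $(N-|\cR\cap\cS|)_+\le(N-|\widehat C\cap\cS|)_++|\widehat C\setminus\cR|$. Since $\epsilon k\ge\lambda\ge1$, Lemma~\ref{lm:cost} gives
\[
\E(N-|\cR\cap\cS|)_+\le\E\,h(\widehat C,W)+k\Big(\frac{2\lambda}K+\frac3{2\alpha\sqrt\lambda}\Big),
\]
and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
There are sequences $\alpha'\downarrow\alpha$, $\beta'\to\beta$ and $\delta\to0$ such that \eqref{eq:whp} holds at level $\alpha'$ with $N=\beta'|\cS|$. Let $\lambda\to\infty$ with $\lambda=o(\min\{K,\log(1/\delta)\})$. At level $\alpha'$, the strategy of Theorem~\ref{thm:main} has power at least
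\[
\beta'\,\PP(|\cS|\ge aK)-\frac{\E(N-|\cR\cap\cS|)_+}{aK}=\beta-o(1).
\]
Running the same strategy at level $\alpha$ multiplies the probability of reporting by at least $\alpha/\alpha'$, which tends to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
A finite class of tables produces finitely many released datasets, so there are finitely many deterministic one-round strategies. Any mixture of the tables is a $K$-responder model satisfying \eqref{eq:whp}. By Theorem~\ref{thm:main}, against each mixture some strategy keeps the left side of \eqref{eq:main} below the infimum over $r$ of the right side. The minimax theorem for finite games gives one randomized strategy that does so for every table.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

\begin{lemma}\label{lm:cov}
In a $K$-responder model, let $\Sigma$ be the covariance matrix of the vector $\one_\cS$ given the real data. Its Frobenius norm satisfies $\E\|\Sigma\|_F^2\le K\sqrt n$.
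\end{lemma}

\begin{proof}
Condition on $(X,Y)$. Put $\mu(B)=\E[\one_\cS\mid\cB=B]$, which is almost surely defined for all $B\supseteq\cS$. Let
\[
L(B)=\|\one_\cS-\mu(B)\|_2^2,\qquad V=\sum_{j\notin\cS}\big(2\cdot\one\{j\in\cB\}-1\big).
\]
Given $W$, switching the membership of a null $j$ preserves the law of $\cB$. Hence
\[
\E[L(\cB)V]=\sum_{j=1}^n\E\Big[\one\{j\in\cB\setminus\cS\}\,\big\{L(\cB)-L(\cB\setminus\{j\})\big\}\Big].
\]
Fix $B$ and $j\in B$ with $\ell_j:=\PP(j\notin\cS\mid\cB=B)>0$, and let $d_j=\mu(B)-\mu(B\setminus\{j\})$. By \eqref{eq:post}, the law of $\cS$ given $\cB=B$ and $j\notin\cS$ equals its law given $\cB=B\setminus\{j\}$, and so has mean $\mu(B\setminus\{j\})$. This has two consequences. First, the conditional mean of $L(B)-L(B\setminus\{j\})$ is $\|d_j\|_2^2$. Second, column $j$ of $\Sigma$ is
\[
-\operatorname{Cov}(\one_\cS,\one\{j\notin\cS\}\mid\cB=B)=\ell_jd_j .
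\]
All other columns of $\Sigma$ vanish. Summing over the indices $j$ just considered,
\[
\E\|\Sigma\|_F^2=\E\sum_j\ell_j^2\|d_j\|_2^2\le\E\sum_j\ell_j\|d_j\|_2^2=\E[L(\cB)V].
\]
Both $\one_\cS$ and $\mu(\cB)$ are nonnegative with squared norm at most $K$, so $0\le L(\cB)\le2K$. Since $\E V=0$ and $\E V^2\le n$, we get $\E[L(\cB)V]=\E[(L(\cB)-K)V]\le K\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Put $\gamma=\sqrt n/k\le1$, so that $\epsilon k=\gamma^{-2/3}\ge1$ and $\epsilon\le\epsilon\sqrt n=\gamma^{1/3}$. For sets of size at most $k$, let
\[
f(C)=\big(|C\cap\cS|-x(C,\cS)/\alpha\big)_+\in[0,k].
\]
Let $\widetilde\cC$ be the output of the rule on the released data. Intersecting it with $\tB$ removes only nulls, so it does not decrease $f$. Lemma~\ref{lm:cost} and $|\cR\cap\cS|\ge0$ give $\E|\cR\cap\cS|\ge\E f(\widetilde\cC)-k\eta$.

Given $W$, the sets $\tB$ and $\cB$ contain each null independently, with probabilities $(1+\epsilon)/2$ and $1/2$. The Kullback--Leibler divergence between these laws is at most $n\epsilon^2$. By Pinsker's inequality their total variation distance is at most $\epsilon\sqrt{n/2}$. Therefore
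\begin{equation}\label{eq:tv}
\E|\cR\cap\cS|\ge\E f(\cC)-k\big(\epsilon\sqrt{n/2}+\eta\big)\ge\E f(\cC)-\frac{5k}\alpha\gamma^{1/3}.
\end{equation}
Part (a) follows because $f(\cC)=|\cC\cap\cS|$ when $\FDP(\cC)\le\alpha$.

For (b), the posterior mean of $|\cC^*\setminus\cS|$ is at most $\alpha|\cC^*|$. Hence $(1-\alpha)|\cC^*|\le K$, that is, $|\cC^*|\le k$. The posterior variance of $|\cC^*\setminus\cS|$ is $\one_{\cC^*}^\top\Sigma\one_{\cC^*}\le k\|\Sigma\|_F$. By Jensen's inequality and Lemma~\ref{lm:cov},
\[
\E\,x(\cC^*,\cS)\le\tfrac12\,\E\sqrt{k\|\Sigma\|_F}\le\tfrac12\sqrt k\,(K\sqrt n)^{1/4}\le\tfrac12k\gamma^{1/4}.
\]
By \eqref{eq:tv}, the total loss is at most $6k\gamma^{1/4}/\alpha$. Finally, $\gamma\le\sqrt n/K$.
\end{proof}

\section{Proof of lower bounds}

\subsection{Proof of Theorems~\ref{thm:below} and~\ref{thm:fixed}}

Fix $c>0$, and let $J=\lceil c2^K\rceil$ and $\kappa=e^{K^2/n}$. Draw independent uniform $K$-subsets $Q_1,\dots,Q_J$ of $[n]$, and record them as covariates $X_i=(\one\{i\in Q_j\})_{j\le J}$. Under $\PP_1$, the set $\cS$ is $Q_j$ for a uniformly random index $j$. Under $\PP_0$, it is empty. Responders have $(Y_i^T,Y_i^C)=(1,0)$. For each null, $Y_i^T=Y_i^C$ is an independent fair coin. With $G=Y$, the law $\PP_1$ is a $K$-responder model.

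Under both laws, $Y$ is uniform on $\{0,1\}^n$ and independent of $(X,\cB)$. The likelihood ratio of the data is therefore
\[
\Lambda=\frac{2^K}{J}\,U,\qquad U:=|\{j:Q_j\subseteq\cB\}| .
\]
The number $2^{|Q_1\cap Q_2|}$ counts the subsets of $Q_1$ that lie in $Q_2$, and a given $s$-set lies in $Q_2$ with probability at most $(K/n)^s$. Thus $\E\,2^{|Q_1\cap Q_2|}\le(1+K/n)^K\le\kappa$. Under $\PP_1$ we have $U\ge1$, and so
\begin{equation}\label{eq:second}
\PP_1(U\ge2)\le\E_1[U-1]\le(J-1)2^{-K}\kappa\le c\kappa,\qquad
\E_0[\Lambda^2]=\E_1[\Lambda]\le\frac1c+\kappa .
\end{equation}
Consider the rule that selects the set $Q_j\subseteq\cB$ if $U=1$, and selects nothing otherwise. Under $\PP_1$ it never makes a false discovery, and it returns $\cS$ with probability at least $1-c\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Under $\PP_0$ every discovery is false, so a valid procedure has $\PP_0(\cR\ne\emptyset)\le\alpha$. When $U=1$ we have $\Lambda\le1/c$. The power under $\PP_1$ is therefore at most
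\[
\PP_1(U\ge2)+\E_0\big[\Lambda\,\one\{U=1,\ \cR\ne\emptyset\}\big]\le c\kappa+\alpha/c .
\]
Take $c=\sqrt{\alpha/\kappa}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\zeta=K^2/n+\log K$ and $c=e^{-2\zeta}$. The rule above fails with probability at most $e^{-\zeta}\le1/K$. By Corollary~\ref{cor:limit}, \salt has power tending to one. By \eqref{eq:second}, $\E_0[\Lambda^2]\le2e^{2\zeta}$.

We claim that each listed procedure satisfies $\PP_0(|\cR|\ge u)\le C_0e^{-u/C_0}$, where $C_0$ depends only on $\alpha$ and the fixed $\epsilon$. Consider one run under $\PP_0$. Condition on $(X,Y)$, on the analyst's randomness, and on the assignments released at the start. A pool of subjects then carries independent hidden signs, each negative with probability $\rho$. For \pei and its variants, the pool consists of the candidates with nonzero residual and $\rho=1/2$. For Algorithm~\ref{alg:salt}, the pool is $\tB$ and $\rho=\epsilon/(1+\epsilon)$. The analyst learns at most the total number of negative signs and the signs she uncovers, which we may take one at a time. Only subjects still covered can be reported, and only if the fraction of negatives among them is at most $\rho'$. Here $\rho'=\alpha/(1+\alpha)$ or $\alpha\epsilon/(1+\alpha\epsilon)$ respectively, so $\rho'<\rho$.

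Continue uncovering after the run has stopped. Given the total, the covered signs are exchangeable at every step. So the signs, listed in the order of uncovering, are again independent, each negative with probability $\rho$. By Hoeffding's inequality for the last $j$ signs, a nonempty report with $j$ subjects still covered has probability at most $e^{-2j(\rho-\rho')^2}$. Summing over $j\ge u$ proves the claim for one run. For the cross-fitted procedures, apply this to each of the two runs with $u/2$.

By Cauchy--Schwarz, $\PP_1(|\cR|\ge u)\le\sqrt{2C_0}\,e^{\zeta-u/(2C_0)}$. Hence $\E_1|\cR|=O(\zeta)$, and the power is $O(\zeta/K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
Fix a valid scheme and a strategy. Let $\omega$ be the computer's randomness. Write $\cB=\{i:A_i=Y_i\}$, $\tB=\{i:\widetilde A_i=Y_i\}$ and $\cD=\tB\setminus\cB$. Now $\tB$ need not contain $\cB$. Given $(A,Y,\omega)$, the subjects are responders independently, with probability $2\pi/(1+\pi)$ on $\cB$ and zero elsewhere.

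\medskip
\noindent\textbf{A forged list.} Fix $u>0$ with $\alpha(1+u)<1$. Take $n$ large enough that $b(1+u)<1$ and $\alpha(1+u)\le(1-\pi)/(1+\pi)$. Validity is required for every pair of a table and an analyst, so it covers an analyst who knows $\cS$. After the release, she forges a list $\cL$ by including subjects independently as follows.
\begin{itemize}
\item Outside $\tB$, she includes every responder, and each null with probability $b$.
\item Inside $\tB$, she includes each responder with probability $1-\alpha u/(1-\alpha)$, and each null with probability $b(1+u)$.
\end{itemize}
She then runs the given strategy with this list. Write $\E_u$ for expectation in this experiment, so that $\E_0$ describes the honest analyst. For every $u$,
\[
\pi\Big(1-\frac{\alpha u}{1-\alpha}\Big)+\frac{1-\pi}2\,b(1+u)=\frac\pi{1-\alpha}.
\]
So given $(A,Y,\omega)$, subjects are listed independently, with probability $\theta:=2\pi/\{(1-\alpha)(1+\pi)\}$ on $\cB$, probability $b(1+u)$ on $\cD$, and probability $b$ elsewhere. Only the probability on $\cD$ depends on $u$. Given $(A,Y,\omega,\cL)$, the output $\cR$ is independent of $\cS$, and its law does not depend on $u$.

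\medskip
\noindent\textbf{What validity requires.} Let $\mathcal U=\cL\cap(\cB\setminus\tB)$. Given $(A,Y,\omega,\cL)$, every subject outside $\mathcal U$ is null with probability at least $\alpha(1+u)$. There are three cases. For listed members of $\cB\cap\tB$, the probability equals $\alpha(1+u)$ by Bayes' rule. For unlisted members of $\cB\cap\tB$ it is at least as large, because the two probabilities average to $(1-\pi)/(1+\pi)$. All other subjects outside $\mathcal U$ are surely null.

Let $\phi=|\cR\setminus\mathcal U|/\max\{|\cR|,1\}$. The FDR is at least $\alpha(1+u)\E_u[\phi]$, so validity gives
\begin{equation}\label{eq:catch}
\E_u[1-\phi]\ge\frac u{1+u}.
\end{equation}
We also have $|\cR\cap\cS|\le|\cS|\phi+|\cR|(1-\phi)\le|\cS|\phi+|\mathcal U|$. Condition \eqref{eq:budget} implies $\E F\le M$, so $\E_0|\mathcal U|\le M\theta=O(1)$. Since $|\cS|$ has mean $K$ and variance at most $K$,
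\[
\liminf\frac{\E_0|\cS\setminus\cR|}K\ \ge\ g:=\liminf\E_0[1-\phi].
\]

\noindent\textbf{Change of measure.} Let $\Lambda$ be the likelihood ratio of $(A,Y,\omega,\cL)$ between $u$ and $0$. For fixed real $r>1$ we have $\E_0[\Lambda^r]=\E[z^{|\cD|}]$, where
\[
z=b(1+u)^r+(1-b)\Big(1-\frac{bu}{1-b}\Big)^r=1+b\{(1+u)^r-1-ru\}+O(b^2).
\]
Here $z\ge1$ by Jensen's inequality, $|\cD|\le F$, $b\to0$ and $Mb\to\xi$. H\"older's inequality gives $\E_u[1-\phi]\le(\E_0[1-\phi])^{1-1/r}(\E_0[\Lambda^r])^{1/r}$. With \eqref{eq:budget} and \eqref{eq:catch}, in the limit,
\begin{equation}\label{eq:holder}
\frac u{1+u}\le g^{1-1/r}\exp\Big[\frac\xi r\big\{(1+u)^r-1-ru\big\}\Big].
\end{equation}
If $\lambda=0$, let $r\to\infty$ and then $u\uparrow1/\alpha-1$ to get $g\ge1-\alpha$.

In general, take $r=2+\log(1+\xi)\le2+\xi$ and $u=(1-\alpha)/\sqrt{r(2+\xi)}$. Then $\alpha(1+u)<1$ and $ru\le1$, so $(1+u)^r-1-ru\le(ru)^2$. The exponent in \eqref{eq:holder} is at most $\xi ru^2\le1$, and hence
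\[
g\ge\Big(\frac u{2e}\Big)^{1+1/(r-1)} .
\]
Since $\frac12\log\{r(2+\xi)\}\le\log(2+\xi)\le r-1$ and $r-1\ge1$, we have $(u/2e)^{1/(r-1)}\ge(1-\alpha)/(2e^2)$. Thus $g\ge(1-\alpha)u/(4e^3)$, which is the stated bound.

\medskip
\noindent\textbf{The upper bound.} Run \salt with $\epsilon=M/n$, choose $C=\cL\cap\tB\supseteq\cS$, and stop. Then $\epsilon K\to\lambda$ and $\E|C|/K\to1/(1-\alpha)$. The variable $(1-\alpha)|C|-|\cS|$ is a sum of independent terms, with mean $\epsilon\alpha K=O(1)$ and variance $O(K)$, so $\E\,x(C,\cS)=o(K)$. By \eqref{eq:cost} and Jensen's inequality,
\[
\limsup\frac{\E|\cS\setminus\cR|}K\le\frac{1+\frac12\sqrt{\lambda/(1-\alpha)}}{\alpha\lambda},
\]
which is at most $C_\alpha/\sqrt\lambda$ for $\lambda\ge1$.
\end{proof}

\end{document}
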